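\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mulo}{\underline{\mu}}
\newcommand{\muhi}{\overline{\mu}}

\begin{document}

\title{Blockchain Systems Are Stable Below the Conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gopalan, Sankararaman, Walid and Vishwanath model a blockchain system as a connected network $H$ of $N$ peers that mine blocks at equal rates and gossip them, oldest first, at Poisson times.
They prove stability for block arrival rates below $\phi_H/(2\log N)$, where $\phi_H$ is the conductance of $H$.

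In the same model, we prove stability for all rates below $\phi_H$.
This bound is the exact stability threshold, with high probability, on the random graph $G(N,p)$ with $\log N\ll Np\le N/2$.
It follows from a stronger bound $\kappa_H$, defined by the speed of a growth process.
Since $\kappa_H$ exceeds the reciprocal of the maximum degree, every sequence of connected bounded-degree networks is scalable.
We also show that $\kappa_H$ is the exact threshold whenever at most one peer has degree at least $1/\kappa_H$.
For two equal wheels sharing a hub, the threshold is asymptotic to $\sqrt{8/(3N)}$, although the previously known upper bound stays above $1/3$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A blockchain system makes progress only if its peers learn of blocks as quickly as they mine them.
Because a block refers to earlier blocks, a peer relays the oldest block that its neighbor lacks.
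This rule can waste bandwidth: many links may carry the same block across a bottleneck while newer blocks wait.
The block arrival rate that a network sustains is therefore not a matter of cut capacities alone.

Gopalan, Sankararaman, Walid and Vishwanath \cite{gswv} introduced a stochastic model for this question.
They call the system \emph{stable} if all peers hold the same blocks infinitely often, and they show that stability leads to the confirmation of infinitely many blocks under the tree and throughput-optimal reference policies.
Their main theorem bounds the critical arrival rate $\mu$ of a network $H$ on $N$ peers by
\begin{equation}
\frac{\phi_H}{2\log N}\ \le\ \mu\ \le\ \chi_H:=\min_{S}|S^C|\,\phi_H^{(S)},
\label{eq:old}
\end{equation}
where $\phi_H^{(S)}$ is the conductance of the cut $S$ and $\phi_H=\min_S\phi_H^{(S)}$.
The left side tends to zero along every growing sequence of networks, so it cannot show that any sequence is scalable.
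The authors leave the improvement of \eqref{eq:old} as an open problem.

Gopalan and Stolyar \cite{gs} later proved that the upper bound is attained on complete networks and on trees.
They also gave a three-node example, with a single source and directed links, in which oldest-first forwarding falls short of the cut capacity.
To our knowledge, \eqref{eq:old} has remained the best published bound for a general network.

\subsection{Contributions of this Paper}

All results concern the model of \cite{gswv} on a connected network, with Poisson communications and uniformly chosen miners.
The arrival times are independent of both and need only have a long-run rate.

\noindent\textbf{Stability} --
We remove the factor $2\log N$ from \eqref{eq:old} on every network (Theorem~\ref{thm:main}).
More precisely, we prove stability below a rate $\kappa_H$ that satisfies
\[
\kappa_H\ \ge\ \min_S\frac{N}{|S|}\max_{v\notin S}c(S,v)\ \ge\ \phi_H ,
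\]
where $c(S,v)$ is the rate at which the peers of $S$ contact $v$.
The gain over \eqref{eq:old} can be much more than logarithmic.
On a cycle, the guaranteed rate rises from order $1/(N\log N)$ to $1/2$.

\noindent\textbf{Scalability} --
Sequences of networks with bounded degrees are scalable, and so are sequences with conductance bounded away from zero (Corollary~\ref{cor:scalable}).
Among sequences whose second largest degree is bounded, we characterize the scalable ones (Corollary~\ref{cor:hub}).

\noindent\textbf{Exact Thresholds} --
With high probability, the conductance is exactly the threshold of $G(N,p)$ for $\log N\ll Np\le N/2$ (Theorem~\ref{thm:random}).
The case $p=1/2$ determines the threshold for almost every graph.
We also prove a new instability criterion (Theorem~\ref{thm:converse}), which shows that $\kappa_H$ is exact when at most one peer has degree at least $1/\kappa_H$.
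As an application, the upper bound in \eqref{eq:old} can be too large by a factor of order $\sqrt N$ (Proposition~\ref{prop:wheel}).

\subsection{Organization of this Paper}
Section~\ref{sec:model} recalls the model and defines the growth process.
Section~\ref{sec:stability} gives the stability theorem and its consequences for scalability, and Section~\ref{sec:exact} gives the exact thresholds.
Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.
The longer proofs are in the appendices.

\section{System Model}
\label{sec:model}

\subsection{Stochastic Network Model}

\noindent\textbf{Peer-to-Peer Network} --
Let $H$ be a connected undirected graph on a set $V$ of $N\ge2$ peers, with degrees $d(u)$ and maximum degree $\Delta$.
Each edge gives two directed \emph{links}.
The link $(u,v)$ has rate $c_{uv}=1/d(u)$, and $c_{uv}=0$ for non-adjacent peers.
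We write $c(S,T)=\sum_{u\in S,v\in T}c_{uv}$.
A \emph{cut} is a nonempty proper subset $S$ of $V$. For a cut $S$,
\[
\phi_H^{(S)}=\frac{N\,c(S,S^C)}{|S||S^C|},
\qquad\text{so that}\qquad
\chi_H=\min_S\frac{N}{|S|}\,c(S,S^C).
\]

\noindent\textbf{Block Arrivals} --
Blocks $1,2,\ldots$ arrive at times $0<A_1\le A_2\le\cdots$.
Block $k$ is mined by a peer $s_k$, which holds it from time $A_k$ on.
We call it an \emph{$s$-block} if $s_k=s$, and an \emph{$S$-block} if $s_k\in S$.
The set of blocks held by $v$ at time $t$ is $B_v(t)$.
References between blocks do not affect these sets, so we omit them.

\noindent\textbf{Communication Among Peers} --
Each link \emph{rings} at random times.
When $(u,v)$ rings, the block of least index in $B_u\setminus B_v$, if there is one, is added to $B_v$.

\begin{assumption}
The links ring according to independent Poisson processes of rates $c_{uv}$.
The miners $s_k$ are independent and uniform on $V$.
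The rings, the miners and the arrival times are mutually independent.
\end{assumption}

\begin{assumption}
Almost surely $A_k/k\to1/\lambda$, for a constant $\lambda\in(0,\infty)$ called the arrival rate.
\end{assumption}

The first assumption says that each peer contacts a uniform neighbor at rate $1$.
The second holds for every stationary ergodic arrival process of intensity $\lambda$.
We use two properties of the communication rule, the second of which also appears in \cite{gs}.

\begin{lemma}
\label{lem:priority}
\emph{(i)} The spread of blocks $1,\ldots,k$ is unaffected by blocks of larger index.
\emph{(ii)} For all peers $s$ and $v$, the $s$-blocks held by $v$ form an initial segment of the $s$-blocks.
\end{lemma}
\begin{proof}
A block of index above $k$ is sent only when no block of index at most $k$ can be sent, which gives (i).
Arrivals preserve (ii).
Suppose that $u$ sends an $s$-block $j$ to $v$, and that $i<j$ is another $s$-block.
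Then $u$ holds $i$ by (ii), so $v$ holds $i$ by the minimality of $j$.
Thus transmissions preserve (ii) as well.
\end{proof}

\subsection{Stability and Scalability}

\begin{definition}[\cite{gswv}]
The system is \emph{consistent} at time $t$ if all the sets $B_v(t)$ are equal.
It is \emph{stable} if, almost surely, it is consistent at arbitrarily large times, and \emph{unstable} otherwise.
A growing sequence of networks is \emph{scalable} if all of its members are stable at some common positive arrival rate.
\end{definition}

We do not assume that a sharp threshold exists.
Let $\mulo$ be the largest number such that the system is stable for every arrival process of rate $\lambda<\mulo$.
Let $\muhi$ be the smallest number such that it is unstable for every arrival process of rate $\lambda>\muhi$.
When they agree, we call their common value the \emph{threshold} $\mu$.

\subsection{Preliminaries on Height Processes}

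Fix a cut $S$ and a starting time $a$.
The \emph{height process} $h_v(a,t)$, $t\ge a$, equals $\infty$ for $v\in S$ and starts from $0$ for $v\in S^C$.
When a link $(u,v)$ with $v\in S^C$ rings, $h_v$ increases by one if $h_u>h_v$.
This describes the peers of $S^C$ downloading a single infinite list of blocks that is known throughout $S$.
Put $G_S(a,t)=\max_{v\in S^C}h_v(a,t)$.

\begin{lemma}
\label{lem:speed}
For $a\le b\le t$, we have $G_S(a,t)\le G_S(a,b)+G_S(b,t)$.
Almost surely, $G_S(0,t)/t$ converges to a constant $\sigma(S)$, and
\begin{equation}
\max_{v\in S^C}c(S,v)\ \le\ \sigma(S)\ \le\ c(S,S^C).
\label{eq:sigma}
\end{equation}
\end{lemma}
\begin{proof}
The update $h_v\leftarrow\max\{h_v,\min\{h_u,h_v+1\}\}$ is monotone in the heights and commutes with adding a constant.
This gives subadditivity.
Every ring from $S$ to $v$ raises $h_v$, and $G_S$ increases only at rings from $S$ to $S^C$.
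Hence $G_S$ is integrable, and any limit satisfies \eqref{eq:sigma}.
Since the rings are stationary and ergodic, Kingman's subadditive ergodic theorem \cite{kingman} gives a constant limit along the integers.
Monotonicity in $t$ extends it to all $t$.
\end{proof}

\begin{definition}
For a cut $S$, let $\kappa_H^{(S)}=N\sigma(S)/|S|$. Let
\[
\kappa_H=\min_S\kappa_H^{(S)},
\qquad
\gamma_H=\min_S\frac{N}{|S|}\max_{v\in S^C}c(S,v).
\]
\end{definition}

The quantities $\phi_H$, $\gamma_H$ and $\chi_H$ have the same form.
They use, respectively, the average, the maximum and the sum of $c(S,v)$ over $v\in S^C$.

\section{Stability Analysis}
\label{sec:stability}

\begin{theorem}
\label{thm:main}
On every connected network $H$, the system is stable for all arrival rates $\lambda<\kappa_H$.
Moreover,
\[
\max\Big\{\phi_H,\ \frac{N}{(N-1)\Delta}\Big\}\ \le\ \gamma_H\ \le\ \kappa_H\ \le\ \mulo\ \le\ \muhi\ \le\ \chi_H\ \le\ \frac{N}{N-1}.
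\]
\end{theorem}
The proof is given in Appendix~\ref{prf:main}.

The bounds $\muhi\le\chi_H\le N/(N-1)$ are from \cite{gswv}; the lower bounds are new.
On the complete network $\phi_H=N/(N-1)$, so we recover the threshold found in \cite{gs}.

The proof of \eqref{eq:old} rests on monotone separability \cite{bf}.
We take a different route, because the block sets are not monotone in the initial state.
For example, if $B_v=\emptyset$, then a ring of $(u,v)$ delivers block $2$ when $B_u=\{2\}$ but not when $B_u=\{1,2\}$.
We therefore bound the time to clear $n$ blocks from the worst initial state.

Given the miners $s_1,\ldots,s_n$, an \emph{$n$-state} is a family of sets $B_v\subseteq\{1,\ldots,n\}$ in which each block is held by its miner and Lemma~\ref{lem:priority}(ii) holds.
Start from an $n$-state at time $0$ and allow no arrivals.
Let $Y_n$ be the time until every peer holds all $n$ blocks, maximized over all $n$-states with the same rings.

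\begin{lemma}
\label{lem:clear}
$\limsup_{n\to\infty}\E[Y_n]/n\le1/\kappa_H$.
\end{lemma}
The proof is given in Appendix~\ref{prf:clear}.

The idea is to record, for each peer, the set of miners whose blocks it is furthest behind on.
Choose such a set $L$ that is maximal under inclusion, and let $S^C$ consist of the peers whose set is exactly $L$.
By maximality, every link from $S$ into $S^C$ has an overdue block to send.
The numbers of overdue blocks received in $S^C$ then dominate the height process.
A miner is never behind on its own blocks, so $L\subseteq S$, and the overdue blocks make up at most a fraction $|S|/N$ of the arrivals.

\begin{remark}
\label{rem:general}
The same proof applies to arbitrary positive link rates on a strongly connected directed graph, and to independent miners with positive probabilities $\pi_s$.
One normalizes the number of $s$-blocks by $n\pi_s$ in Appendix~\ref{prf:clear}, which replaces $|S|/N$ by $\pi(S)$.
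In particular, the system is stable if every cut $S$ has some $v\in S^C$ with $c(S,v)>\lambda\pi(S)$.
\end{remark}

\subsection{Scalability}

Theorem~\ref{thm:main} gives the following at once.

\begin{corollary}
\label{cor:scalable}
A growing sequence of connected networks $(H_k)$ is scalable if $\inf_k\gamma_{H_k}>0$.
This holds if the degrees are uniformly bounded, and also if $\inf_k\phi_{H_k}>0$.
\end{corollary}

For instance, every connected network with degrees at most $\Delta$ satisfies $1/\Delta<\mulo\le\muhi\le2$, however small its conductance.
For a regular network, let $\lambda_2$ be the second largest eigenvalue of the symmetric matrix $P=(c_{uv})$.
Then
\[
c(S,S^C)=\mathbf 1_S^{\top}(\mathrm{Id}-P)\mathbf 1_S\ge(1-\lambda_2)\frac{|S||S^C|}{N},
\]
so $\mulo\ge1-\lambda_2$.
Friedman \cite{friedman} proved that a random $d$-regular graph, with $d\ge3$ fixed, has $\lambda_2\le2\sqrt{d-1}/d+o(1)$ with high probability.
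For the degree $d=32$ used in \cite{gswv} to model Bitcoin, large random regular networks are thus stable with high probability at all rates below $0.65$.

\section{Exact Stability Thresholds}
\label{sec:exact}

\subsection{Random Networks}

\begin{theorem}
\label{thm:random}
Let $H=G(N,p)$, where $p\le1/2$ and $Np/\log N\to\infty$.
With probability tending to one, $H$ is connected, its threshold exists, and
\[
\mu=\phi_H=\chi_H=\frac{N}{N-1}\min_{v}\sum_{u\sim v}\frac1{d(u)}
=1-(1+o(1))\sqrt{\frac{2(1-p)\log N}{Np}} .
\]
\end{theorem}
The proof is given in Appendix~\ref{prf:random}.

No forwarding rule is stable above $\chi_H$.
On these networks, oldest-first forwarding therefore loses no throughput at all.

\subsection{Networks with a Hub}

For a cut $S$, let $\partial S$ be the set of peers in $S$ that have a neighbor in $S^C$.
If the $S$-blocks reach $\partial S$ quickly, they enter $S^C$ in order, and the height process becomes an upper bound on their spread.

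\begin{theorem}
\label{thm:converse}
Let $S$ be a cut and let $\beta>\kappa_H^{(S)}$.
Suppose that from every peer of $S$ to every peer of $\partial S$ there is a directed path whose links all have rate at least $\beta$.
Then
\[
\muhi\ \le\ \kappa_H^{(S)}\,\frac{\beta-\kappa_H}{\beta-\kappa_H^{(S)}} .
\]
In particular, if $S$ attains the minimum defining $\kappa_H$, then $\mu=\kappa_H$.
\end{theorem}
The proof is given in Appendix~\ref{prf:converse}.

\begin{corollary}
\label{cor:hub}
If at most one peer has degree at least $1/\kappa_H$, then $\mu=\kappa_H$.
Hence a growing sequence of connected networks $(H_k)$ whose second largest degree is bounded is scalable if and only if $\inf_k\kappa_{H_k}>0$.
\end{corollary}
\begin{proof}
Let $S$ attain $\kappa_H$.
By \eqref{eq:sigma}, each $u\in\partial S$ has $1/d(u)\le\sigma(S)<\kappa_H$.
So $\partial S=\{g\}$, where $g$ is the only peer of degree at least $1/\kappa_H$.
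A shortest path to $g$ uses only links that leave other peers.
Theorem~\ref{thm:converse} thus applies with $\beta=\min_{u\ne g}1/d(u)>\kappa_H$.

If $\inf_k\kappa_{H_k}>0$, Theorem~\ref{thm:main} gives scalability.
Otherwise, the first claim applies along a subsequence on which $\kappa_{H_k}\to0$, and the thresholds tend to zero there.
\end{proof}

The \emph{double wheel} consists of two disjoint cycles of length $n$ and a hub adjacent to all $2n$ cycle peers.
It has $N=2n+1$ peers.

\begin{proposition}
\label{prop:wheel}
The double wheel has $\phi_H\le\gamma_H\le1/n$ and $\chi_H\ge1/3$.
For all large $n$ its threshold exists, and
\[
\mu=\kappa_H=(1+o(1))\sqrt{\frac{8}{3N}} .
\]
\end{proposition}
The proof is given in Appendix~\ref{prf:wheel}.

Thus $\inf_k\chi_{H_k}>0$, the necessary condition for scalability in \cite{gswv}, is not sufficient.
In this example both sides of \eqref{eq:old} miss the threshold by a factor of order at least $\sqrt N$, while $\kappa_H$ is exact.

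\section{Related Work}
\label{sec:related}

\noindent\textbf{Oldest-First Dissemination} --
The closest work is that of Gopalan and Stolyar \cite{gs}, who call the rule Oldest-Useful.
Their proof for complete networks uses fluid limits, with the arrival time of the oldest packet as a Lyapunov function.
The function $z$ in Appendix~\ref{prf:clear} is a version of theirs.
We add the choice of a maximal set of lagging miners and the comparison with the height process, which together handle an arbitrary network.
Their exact result for unique-path networks, including trees, is not implied by ours.

\noindent\textbf{Other Broadcast Policies} --
Massouli\'e, Twigg, Gkantsidis and Rodriguez \cite{mtgr} proved that forwarding a random useful packet achieves the cut capacity from a single source, and \cite{gs} extends this to several sources.
That rule may deliver a block before the blocks it references.
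Sinha, Paschos, Li and Modiano \cite{splm} showed that in-order broadcast from one source achieves capacity on acyclic networks, where single-node cuts determine the capacity, but can fail on networks with cycles.
The bound $\gamma_H$ likewise looks at one receiving peer at a time.

\noindent\textbf{Queueing and Growth Models} --
Bounding a network by a single-server queue of large batches is the method of Baccelli and Foss \cite{bf}.
We use it with a maximum over initial states in place of monotonicity.
On each cycle of the double wheel, the height process is the crystal growth model of Gates and Westcott \cite{gw}; see also \cite{ams}.
The invariant measure in Appendix~\ref{prf:wheel} is due to them.

\section{Concluding Remarks}
\label{sec:conclusion}

In the model of \cite{gswv}, every connected network is stable below its conductance, and for almost every graph the conductance is the exact threshold.
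The larger rate $\kappa_H$ also gives the threshold when a single hub is the bottleneck.
We have not determined the threshold of every network, and we do not know whether $\mulo=\muhi$ always holds.
It would also be interesting to know whether $\chi_H/\mulo=O(\sqrt N)$ on all networks, which would make the double wheel extremal up to a constant.

\appendix

\section{Proofs from Section~\ref{sec:stability}}

Throughout the appendices, $\kappa=\kappa_H$, which is positive by \eqref{eq:sigma}.
A \emph{missing pair} is an arrived block together with a peer that does not hold it.
A time interval is a \emph{sweep} if every link rings during it.

A sweep without arrivals removes at least one missing pair, if there is one.
Indeed, if nothing is sent, then $B_u\subseteq B_v$ for every link $(u,v)$, and all block sets are equal because $H$ is connected.

\subsection{Proof of Lemma~\ref{lem:clear}}
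\label{prf:clear}

Let $R_n$ be the number of missing pairs at time $n/\kappa$, maximized over all initial $n$-states.
The main task is to prove that
\begin{equation}
R_n/n\to0\quad\text{almost surely.}
\label{eq:Rn}
\end{equation}

\noindent\textbf{Fluid limits.}
Fix a sample point at which the strong law of large numbers holds for the miners and for the rings of each link, and at which $G_S(0,t)/t\to\sigma(S)$ for every cut $S$.
For each $n$, choose an $n$-state attaining $R_n$, and put
\[
x^n_{sv}(t)=\frac Nn\cdot\#\{s\text{-blocks held by $v$ at time }nt\}.
\]
These functions are nondecreasing and uniformly bounded.
By Helly's selection theorem, every subsequence has a further subsequence along which they all converge pointwise.
We work along such a subsequence and call the limits $x_{sv}$.
They take values in $[0,1]$, and $x_{ss}\equiv1$.
They are Lipschitz, because $v$ gains at most one block per incoming ring.

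Let $z(t)=\min_{s,v}x_{sv}(t)$.
For almost every $t>0$, the function $z$ and all the $x_{sv}$ are differentiable at $t$.
Fix such a $t$ with $z(t)<1$. We claim that $z'(t)\ge\kappa$.

\noindent\textbf{Choice of the cut.}
Let $L_v=\{s:x_{sv}(t)=z(t)\}$.
Then $v\notin L_v$ for every $v$, and some $L_v$ is nonempty.
Choose $L$ maximal under inclusion among the sets $L_v$, and put
\[
I=\{v:L_v=L\},\qquad S=V\setminus I .
\]
A peer $s\in L\cap I$ would satisfy $s\in L_s$.
Hence $\emptyset\ne L\subseteq S$, and $S$ is a cut.
By maximality,
\begin{equation}
L\setminus L_u\neq\emptyset\qquad\text{for every }u\in S .
\label{eq:maximal}
\end{equation}

Choose $y\in(z(t),1)$ such that $y<x_{sv}(t)$ whenever $s\notin L_v$.
Let $\varepsilon>0$ be small enough that $x_{sv}(t+\varepsilon)<y$ whenever $s\in L_v$.
Call a block \emph{old} if its index is at most $yn$.
Each peer has mined $(y+o(1))n/N$ old blocks.
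By Lemma~\ref{lem:priority}(ii), the following hold throughout $[nt,n(t+\varepsilon)]$ for all large $n$.
\begin{itemize}
\item If $s\notin L_v$, then $v$ holds all the old $s$-blocks.
\item If $s\in L_v$, then every $s$-block held by $v$ is old, and $v$ lacks some old $s$-block.
\end{itemize}
Let $W_v(r)$ be the number of old blocks held by $v$ at time $r$.
For $v\in I$ and $\tau\in[t,t+\varepsilon]$, it follows that
\begin{equation}
\frac{W_v(n\tau)}{n}\ \longrightarrow\ \frac1N\Big((N-|L|)\,y+\sum_{s\in L}x_{sv}(\tau)\Big).
\label{eq:W}
\end{equation}
At $\tau=t$, this limit is the same for all $v\in I$.

\noindent\textbf{Comparison with the height process.}
Let $w_n=\min_{v\in I}W_v(nt)$, and let $h$ be the height process of $S$.
We show by induction over the rings that, for large $n$,
\begin{equation}
W_v(r)\ge w_n+h_v(nt,r)\qquad\text{for }v\in I,\ r\in[nt,n(t+\varepsilon)].
\label{eq:compare}
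\end{equation}
It suffices to consider a ring of $(u,v)$ that raises $h_v$ while equality holds in \eqref{eq:compare} at $v$.
If $u\in S$, then \eqref{eq:maximal} shows that $u$ holds an old block that $v$ lacks.
If $u\in I$, then $W_u\ge w_n+h_u>w_n+h_v=W_v$, which gives the same conclusion.
In both cases the block sent is old, so $W_v$ increases.
This proves \eqref{eq:compare}.

By \eqref{eq:compare} and subadditivity,
\[
\max_{v\in I}W_v(n(t+\varepsilon))-w_n\ \ge\ G_S(0,n(t+\varepsilon))-G_S(0,nt)=(\sigma(S)\varepsilon+o(1))\,n .
\]
Dividing by $n$ and using \eqref{eq:W}, we obtain
\[
\max_{v\in I}\ \frac1N\sum_{s\in L}\big(x_{sv}(t+\varepsilon)-x_{sv}(t)\big)\ \ge\ \sigma(S)\,\varepsilon .
\]
For $s\in L$ and $v\in I$, the nonnegative function $x_{sv}-z$ vanishes at $t$, so $x_{sv}'(t)=z'(t)$.
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$.
This gives $|L|z'(t)/N\ge\sigma(S)$.
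Since $|L|\le|S|$, we have $z'(t)\ge\kappa_H^{(S)}\ge\kappa$, as claimed.

As $z$ is Lipschitz, nondecreasing and nonnegative, the claim forces $z(1/\kappa)=1$.
So $R_n/n\to0$ along the chosen subsequence, and \eqref{eq:Rn} follows.

\noindent\textbf{The remaining pairs.}
Since $R_n\le Nn$, \eqref{eq:Rn} gives $\E[R_n]=o(n)$.
Divide the time after $n/\kappa$ into consecutive sweeps, each ending as soon as every link has rung.
Their lengths are independent of $R_n$ and have a common finite mean $\rho$ that depends only on $H$.
From any initial $n$-state, no missing pair survives $R_n$ of these sweeps.
Hence $\E[Y_n]\le n/\kappa+\rho\,\E[R_n]=n/\kappa+o(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{prf:main}

Condition on the arrival times, so that they form a deterministic sequence with $A_k/k\to1/\lambda$.
For fixed $n$, \emph{batch $j$} consists of the blocks $(j-1)n+1,\ldots,jn$.

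\begin{lemma}
\label{lem:batch}
Let $D_0\le a_1\le a_2\le\cdots$ be deterministic times with $a_j\ge A_{jn}$. Define
\[
D_j=\max\{D_{j-1},a_j\}+Y^{(j)},
\]
where $Y^{(j)}$ is the variable $Y_n$ computed from the miners of batch $j$ and the rings after time $\max\{D_{j-1},a_j\}$.
Then the $Y^{(j)}$ are independent copies of $Y_n$, and every peer holds blocks $1,\ldots,jn$ at time $D_j$.
\end{lemma}
\begin{proof}
Given the miners, $Y_n$ is a maximum of finitely many stopping times of the rings.
The first claim thus follows from the strong Markov property and the independence of the batches of miners.

For the second claim, use induction on $j$.
At time $\max\{D_{j-1},a_j\}$, the earlier batches are held by all peers, and the holdings of batch $j$ form an $n$-state.
By Lemma~\ref{lem:priority}(i), batch $j$ then spreads as if it were alone.
It reaches all peers within a further time $Y^{(j)}$.
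\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda<\kappa$.
By Lemma~\ref{lem:clear}, there are $n$ and $\delta>0$ with $\E[Y_n]+\delta<n/\lambda$.
Apply Lemma~\ref{lem:batch} with $D_0=0$ and $a_j=A_{jn}$.
Call $j$ \emph{idle} if $a_j\ge D_{j-1}+\delta$.

If only finitely many $j$ were idle, then $D_j\le D_{j-1}+\delta+Y^{(j)}$ for all large $j$.
The strong law would give $\limsup D_j/j<n/\lambda=\lim a_j/j$, contradicting $D_j\ge a_j$.
So infinitely many $j$ are idle, almost surely.

If $j$ is idle, at most $n-1$ blocks arrive in $(D_{j-1},D_{j-1}+\delta)$.
This interval therefore contains an open interval $J_j$ of length $\delta/n$ without arrivals, which we choose as a function of $D_{j-1}$.
During $J_j$, only blocks of batch $j$ can be missing, so there are fewer than $Nn$ missing pairs.

Let $E_j$ be the event that $j$ is idle and each of the $Nn$ equal parts of $J_j$ is a sweep.
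On $E_j$, the system is consistent at some time in $J_j$.
Let $\mathcal F_j$ be generated by the miners of the first $j$ batches and the rings up to $D_j$.
Then $E_j\in\mathcal F_j$, and
\[
\Prob(E_j\mid\mathcal F_{j-1})=p_0\,\mathbf 1\{j\text{ is idle}\}
\]
for a constant $p_0>0$.
By L\'evy's conditional Borel--Cantelli lemma, infinitely many $E_j$ occur almost surely.
The system is stable, and so $\kappa\le\mulo$.

We turn to the other inequalities.
We have $\phi_H\le\gamma_H$ because a maximum is at least an average, and $\gamma_H\le\kappa$ by \eqref{eq:sigma}.
Every cut has at most $N-1$ peers and an outgoing link of rate at least $1/\Delta$, so $\gamma_H\ge N/((N-1)\Delta)$.

At a time of consistency, every arrived $S$-block has crossed from $S$ to $S^C$.
By the strong law, this is impossible at large times if $\lambda|S|/N>c(S,S^C)$.
Hence $\muhi\le\chi_H$.
Finally, $\sum_vc(V,v)=N$, so some cut $V\setminus\{v\}$ shows that $\chi_H\le N/(N-1)$.
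\end{proof}

\section{Proofs from Section~\ref{sec:exact}}

\subsection{Proof of Theorem~\ref{thm:random}}
\label{prf:random}

Write
\[
\nu=Np,\qquad\alpha=\sqrt{2(1-p)\log N/\nu},\qquad c_v=c(V,v),\qquad c_*=\min_vc_v .
\]
Then $\alpha\to0$ and $\nu^{-1/2}=o(\alpha)$.
Let $X$ be binomial with $N-O(1)$ trials and success probability $p$, and fix $x>0$.
Stirling's formula and the Chernoff bound give the standard estimates
\begin{equation}
\Prob\big(X\le\nu(1-x\alpha)\big)=N^{-x^2+o(1)},\qquad
\max_{j\le\nu(1-x\alpha)}\Prob(X=j)\le\nu^{-1/2}N^{-x^2+o(1)}.
\label{eq:binomial}
\end{equation}
Let $T=\{v:d(v)\le\nu(1-0.98\alpha)\}$.

\begin{lemma}
\label{lem:gnp}
The following hold with probability tending to one.
\begin{enumerate}
\item[(a)] All degrees are $\nu(1+O(\alpha))$, the least degree is $\nu(1-(1+o(1))\alpha)$, and $|T|\le N^{0.04}$.
\item[(b)] $c_v=d(v)/\nu+O(\log N/\nu)$, uniformly in $v$.
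\item[(c)] The matrix $M=(c_{uv}-1/N)_{u,v}$ has $M\mathbf 1=0$ and operator norm $\|M\|=o(\alpha)$.
\item[(d)] If $\nu\le\sqrt N$, then $T$ spans no edge, and no peer has three neighbors in $T$.
\item[(e)] If $\nu>\sqrt N$, then the degrees of any two peers in $T$ differ by more than $N^{0.1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The range of the degrees follows from the Chernoff bound.
The bound on $|T|$ and the lower bound on the least degree follow from \eqref{eq:binomial} and Markov's inequality, since $0.98^2>0.96$.

For the upper bound on the least degree, fix $x<1$ and put $j=\lfloor\nu(1-x\alpha)\rfloor$.
The expected number of peers of degree at most $j$ tends to infinity.
Conditioning on the edge $uv$ shows that the events $\{d(u)\le j\}$ and $\{d(v)\le j\}$ have covariance $p(1-p)\Prob(X=j)^2$, where $X$ has $N-2$ trials.
The ratio of consecutive binomial probabilities near $j$ tends to one, so $\Prob(X=j)=o(\Prob(d(u)\le j))$.
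By Chebyshev's inequality, such a peer exists with high probability.

(b) Expanding $1/d(u)$ around $1/\nu$ and using (a),
\[
c_v=\frac{d(v)}{\nu}-\frac1{\nu^2}\sum_{u\sim v}(d(u)-\nu)+O(\alpha^2).
\]
Condition on the neighborhood of $v$, of size at most $2\nu$.
Up to a constant, the sum is then a sum of independent Bernoulli variables with weights $1$ or $2$.
It has mean $O(\nu)$ and variance $O(\nu^2)$.
By Bernstein's inequality, it is $O(\nu\sqrt{\log N})$ with probability $1-O(N^{-2})$.
A union bound over $v$ gives (b).

(c) Let $\mathsf A$ be the adjacency matrix and $\mathsf D$ the diagonal matrix of degrees.
Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.
As $\mathsf D^{-1}\mathsf A\mathbf 1=\mathbf 1$, we have
\[
M=\mathsf D^{-1}\mathsf A\Pi=\mathsf D^{-1}(\mathsf A-p\mathbf 1\mathbf 1^\top)\Pi .
\]
For $Np\ge\log N$, \cite[Theorem 5.2]{lr} gives $\|\mathsf A-\E\mathsf A\|\le C\sqrt{Np}$ with probability at least $1-1/N$, for an absolute constant $C$.
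Since $\E\mathsf A=p\mathbf 1\mathbf 1^\top-p\,\mathrm{Id}$, part (a) yields $\|M\|=O(\nu^{-1/2})$.

(d) For a fixed tuple of peers, the numbers of their neighbors outside the tuple are independent binomials, and are independent of the edges inside it.
Here $p\le N^{-1/2}$.
By \eqref{eq:binomial}, the expected number of edges in $T$ is at most $N^{2-1.92}p=o(1)$.
The expected number of peers with three neighbors in $T$ is at most $N^{4-2.88}p^3=o(1)$.

(e) An edge between two peers contributes equally to both degrees.
By \eqref{eq:binomial}, the expected number of offending pairs is therefore at most $N^{2-1.92}(2N^{0.1}+1)\nu^{-1/2}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Assume (a)--(e), with $N$ large.
By (a) and (b),
\begin{equation}
c_*=1-(1+o(1))\alpha,\qquad c_v\ge c_*+0.01\alpha\quad\text{for }v\notin T .
\label{eq:cstar}
\end{equation}
By (c), every $U\subseteq V$ satisfies
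\begin{equation}
c(U,U)\le|U|\big(|U|/N+\|M\|\big).
\label{eq:mixing}
\end{equation}
Let $S$ be a cut, $I=S^C$ and $m=|I|$.
We show that $\phi_H^{(S)}\ge\frac N{N-1}c_*$, that is,
\begin{equation}
c(S,I)=\sum_{v\in I}c_v-c(I,I)\ \ge\ m\,c_*\frac{N-m}{N-1}.
\label{eq:goal}
\end{equation}

\emph{Case 1: $m\ge N/1000$.}
Since $M\mathbf 1_I=-M\mathbf 1_S$, we have $c(S,I)\ge|S|m/N-\|M\||S|$.
Hence $\phi_H^{(S)}\ge1-1000\|M\|=1-o(\alpha)$, which suffices by \eqref{eq:cstar}.

\emph{Case 2: $m<N/1000$, and at least half of $I$ lies outside $T$.}
By \eqref{eq:cstar} and \eqref{eq:mixing},
\[
\frac{c(S,I)}{m}\ge c_*+0.005\alpha-\frac mN-o(\alpha).
\]
On the other hand, $c_*\ge1-2\alpha$ gives
\[
c_*\frac{N-m}{N-1}\le c_*-(1-2\alpha)\frac{m-1}{N}\le c_*-\frac mN+\frac1N+0.002\alpha .
\]
As $1/N=o(\alpha)$, \eqref{eq:goal} follows.

\emph{Case 3: more than half of $I$ lies in $T$.}
Then $m\le2N^{0.04}$, and we prove the stronger bound $c(S,I)\ge mc_*$.

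Suppose first that $\nu\le\sqrt N$, and let $U=I\setminus T$.
By (d) and \eqref{eq:mixing},
\[
c(I,I)\le c(U,U)+O(|U|/\nu)=|U|\,o(\alpha).
\]
By \eqref{eq:cstar}, $\sum_{v\in I}c_v\ge mc_*+0.01\alpha|U|$, and the bound follows.

Suppose now that $\nu>\sqrt N$.
By (b), (e) and \eqref{eq:cstar}, all peers but one have $c_v\ge c_*+N^{0.1}/(2\nu)$.
Also $c(I,I)\le2m(m-1)/\nu$. Hence
\[
c(S,I)\ge mc_*+\frac{m-1}{\nu}\Big(\tfrac12N^{0.1}-4N^{0.04}\Big)\ge mc_* .
\]

This proves \eqref{eq:goal}, which also shows that $H$ is connected.
The cut $V\setminus\{v\}$ with $c_v=c_*$ gives $\chi_H\le\frac N{N-1}c_*\le\phi_H$.
Theorem~\ref{thm:main} and \eqref{eq:cstar} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{prf:converse}

Let $\lambda$ exceed the stated bound.
Then $\lambda>\kappa$ and $1/\lambda+(1-\kappa/\lambda)/\beta<1/\kappa_H^{(S)}$.
Choose $\lambda'\in(\kappa,\lambda)$, $\kappa'\in(0,\kappa)$ and $\theta$ such that
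\begin{equation}
\frac1{\lambda'}+\frac{1-\kappa'/\lambda'}{\beta}<\theta<\frac1{\kappa_H^{(S)}} .
\label{eq:theta}
\end{equation}
Condition on the arrival times.
Let $t_0$ be a deterministic time, to be fixed in Step 3, that is large enough that $A_k\le t_0+k/\lambda'$ for all $k$.
In Steps 1, 2 and 4, time is measured from $t_0$.

By the \emph{data} we mean the miners and the rings after $t_0$, shifted by $t_0$.
Their law does not depend on $t_0$.
All $o(\cdot)$ terms below are almost sure and are functions of the data alone.
In particular, they do not depend on the rings before $t_0$.

\noindent\textbf{Step 1: all blocks spread at rate at least $\kappa'$.}
Choose $n$ with $\E[Y_n]<n/\kappa'$, and apply Lemma~\ref{lem:batch} with $D_0=0$ and $a_j=jn/\kappa'$.
By the strong law,
\[
D_j=\max_{1\le i\le j}\big(a_i+Y^{(i)}+\cdots+Y^{(j)}\big)\le jn/\kappa'+o(j).
\]
So at time $t$, every peer holds the first $\kappa't-o(t)$ blocks.

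\noindent\textbf{Step 2: each $S$-block of large index $k$ reaches all of $\partial S$ by time $\theta k$.}
Let $s_k=u_0,u_1,\ldots,u_\ell\in\partial S$ be a path as in the hypothesis, with $\ell<N$.
Put $W_i(t)=\infty$ if $u_i$ holds block $k$.
Otherwise, let $W_i(t)$ be the number of blocks of index less than $k$ that $u_i$ holds.
If $W_{i-1}>W_i$, then $u_{i-1}$ holds a block of index at most $k$ that $u_i$ lacks, so a ring of $(u_{i-1},u_i)$ raises $W_i$ by at least one.

At time $t_k=k/\lambda'$ we have $W_0=\infty$.
By Step 1, all $W_i(t_k)$ are at least $w=\kappa'k/\lambda'-o(k)$.
Let $e_k$ be the largest deviation of the number of rings from its mean, over all links and all subintervals of $[0,\theta k]$.
The strong law gives $e_k=o(k)$. We claim that
\begin{equation}
W_i(t)\ge w+\beta(t-t_k)-ie_k\qquad\text{for }t_k\le t\le\theta k .
\label{eq:path}
\end{equation}
This is clear for $i=0$.
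For $i\ge1$, let $r$ be the supremum of the times in $[t_k,t]$ at which $W_i\ge W_{i-1}$, with $r=t_k$ if there are none.
Since $W_i$ is nondecreasing, induction gives $W_i(r)\ge w+\beta(r-t_k)-(i-1)e_k$.
Every ring of $(u_{i-1},u_i)$ in $(r,t]$ raises $W_i$, and there are at least $\beta(t-r)-e_k$ such rings.
This proves \eqref{eq:path}.

By \eqref{eq:theta} and \eqref{eq:path}, $W_\ell(\theta k)\ge k$ for large $k$.
This forces $W_\ell(\theta k)=\infty$.

\noindent\textbf{Step 3: a head start for $S$.}
Let $k_1<k_2<\cdots$ be the indices of the $S$-blocks, so that $k_j/j\to N/|S|$.
Let $h$ be the height process of $S$ started at $t_0$, and let $G(t)=G_S(t_0,t_0+t)$.
Then $G(\theta k_j)/j\to\theta\kappa_H^{(S)}<1$.
Hence there is a finite $J\ge1$, a function of the data, such that for all $j>J$,
\begin{equation}
\text{block $k_j$ reaches all of $\partial S$ by time }t_0+\theta k_j,\qquad\text{and}\qquad G(\theta k_j)\le j-2 .
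\label{eq:J}
\end{equation}
Choose a constant $K$ such that the event $\mathcal E=\{k_J\le K\}$ has positive probability.
This choice does not depend on $t_0$, so we may now require $t_0\ge A_K+1$.

Let $\mathcal E'$ be the event that no link from $S$ to $S^C$ rings up to time $t_0$, and that every link inside $S$ rings in each of the $NK$ equal parts of $(t_0-1,t_0)$.
This event has positive probability and is independent of $\mathcal E$.

Links from $S$ to $S^C$ have rate at most $\sigma(S)<\beta$, so the paths in the hypothesis stay inside $S$.
While some $S$-block of index at most $K$ is missing from a peer of $\partial S$, each of the $NK$ parts therefore removes a missing pair among blocks $1,\ldots,K$.
There are fewer than $NK$ such pairs.
Thus, on $\mathcal E\cap\mathcal E'$, at time $t_0$ all peers of $\partial S$ hold $k_1,\ldots,k_J$, and no peer of $S^C$ holds an $S$-block.

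\noindent\textbf{Step 4: $S^C$ never catches up.}
Work on $\mathcal E\cap\mathcal E'$.
Let $Q(t)$ be the largest $j$ such that all peers of $\partial S$ hold $k_1,\ldots,k_j$ at time $t$.
Given $t\ge0$, let $j$ be the least index above $J$ with $t<\theta k_j$.
By \eqref{eq:J}, $Q(t)\ge j-1$ and $G(t)\le j-2$.
So $G(t)<Q(t)$ for all $t\ge0$.

We show by induction over the rings that the $S$-blocks held by each $v\in S^C$ are $k_1,\ldots,k_{g_v}$, for some $g_v\le h_v$.
Consider a ring of $(u,v)$ that sends an $S$-block to $v$.
\begin{itemize}
\item If $u\in S$, then $u\in\partial S$ holds $k_{g_v+1}$, because $g_v\le G<Q$. So this is the block sent, and $h_v$ also increases.
\item If $u\in S^C$, then $g_u>g_v$, and again the block sent is $k_{g_v+1}$. If $g_v=h_v$, then $h_u\ge g_u>h_v$, so $h_v$ increases.
\end{itemize}
This completes the induction.
Therefore $g_v(t)<Q(t)$ for all $t\ge0$.
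With positive probability the system is never consistent after $t_0$, so it is unstable.
The last claim of the theorem follows from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition~\ref{prop:wheel}}
\label{prf:wheel}

Links leaving a cycle peer have rate $1/3$, and links leaving the hub have rate $1/(2n)$.
If $\partial S$ contains a cycle peer, then $c(S,S^C)\ge\sigma(S)\ge1/3$.
The only other cuts are the hub alone and the hub together with one cycle, and these have $c(S,S^C)\ge1/2$.
So $\chi_H\ge1/3$.
The hub together with one cycle also gives $\gamma_H\le\frac{2n+1}{n+1}\cdot\frac1{2n}\le1/n$.

For these remaining cuts, $\sigma(S)$ is the speed $\sigma_n$ of the following process on a cycle of length $n$.
A peer with $j$ strictly higher neighbors increases its height at rate $b_j=1/(2n)+j/3$.
We show that
\begin{equation}
\sigma_n\sim1/\sqrt{3n}.
\label{eq:sigman}
\end{equation}
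It then follows that $\kappa=\frac{2n+1}{n+1}\sigma_n<1/3$ for large $n$.
Only the hub can have degree at least $1/\kappa$, so Corollary~\ref{cor:hub} gives $\mu=\kappa\sim\sqrt{8/(3N)}$.

The differences $\eta_i=h_{i+1}-h_i$, with indices modulo $n$, form an irreducible Markov chain with bounded rates on $\{\eta\in\mathbb Z^n:\sum_i\eta_i=0\}$.
Put
\[
q=\sqrt{b_0/b_2}=\sqrt{3/(4n+3)} .
\]
Following Gates and Westcott \cite{gw}, we check that $\omega(\eta)=q^{\sum_i|\eta_i|}$ is invariant.
Suppose that peer $i$ has $\ell_i$ strictly lower neighbors in the state $\eta$.
The flow into $\eta$ from a jump at $i$ is
\[
\omega(\eta)\,q^{2-2\ell_i}\,b_{2-\ell_i}=\omega(\eta)\,b_{\ell_i}.
\]
The sum over $i$ is $\omega(\eta)\big(\tfrac12+\tfrac13\#\{i:\eta_i\ne0\}\big)$, which equals the flow out of $\eta$.
Since $\omega$ is summable, the chain is positive recurrent.
By the ergodic theorem and rotation invariance, every height grows at speed
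\[
\sigma_n=\frac1{2n}+\frac13\,\Prob(\eta_1\ne0),
\]
where $\eta$ has the stationary law.

Under this law, the $\eta_i$ are independent two-sided geometric variables conditioned to sum to zero.
By Fourier inversion, $\Prob(\eta_1=k)$ is proportional to $q^{|k|}f(k)$, where
\[
f(k)=\int_{-\pi}^{\pi}\cos(k\vartheta)\Big(1+\frac{2q(1-\cos\vartheta)}{(1-q)^2}\Big)^{-(n-1)}d\vartheta .
\]
We have $0\le f(k)\le f(0)$.
Because $nq\to\infty$, the normalized weight in this integral concentrates at $\vartheta=0$, so $f(\pm1)/f(0)\to1$.
As $q\to0$, this yields $\Prob(\eta_1\ne0)\sim2q$.
Hence $\sigma_n\sim2q/3\sim1/\sqrt{3n}$, which is \eqref{eq:sigman}. \qed

\end{document}
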